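# SGD lower bounds for wide and deep networks: parameters, samples and the leap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long SGD must run before a neural network can learn a sparse function on the hypercube. Abbe, Boix-Adserà and Misiakiewicz conjectured that the total time scales as $d^{\mathrm{Leap}}$, and asked why SGD should obey a bound known only for query algorithms. We prove that
$$(\text{number of parameters})\times(\text{number of samples})=\tilde\Omega\big(d^{\mathrm{Leap}}\big)$$
for all two-valued targets and all nested staircases. For other targets the same bound holds with the statistical-query leap. We cover three training regimes:

1. Small-step online SGD on polynomial networks with noisy labels, perturbed by any fixed power of the step size.
2. Small-step online SGD on arbitrary smooth networks, perturbed by a vanishing fraction of the gradient bound.
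3. Any first-order method that uses exact gradients of large mini-batches, on polynomial networks with noisy labels.

The networks may be wide and deep, all layers are trained together, and the gradient covariance may be arbitrarily degenerate.

## 1 Introduction

Most claims that a problem is hard for neural networks rest on a lower bound for some other algorithm. The leap conjecture [ABM23] is a central example. It predicts that online SGD on a regular network takes total time $\tilde\Theta(d^{\max(\mathrm{Leap},2)})$ to learn a function of a few of the $d$ input coordinates. The evidence for the lower bound is of two kinds.

**From query models:** Correlational statistical query (CSQ) algorithms have complexity at least $d^{\mathrm{Leap}}$ on the hypercube [ABM23]. This covers gradient descent with enough noise added to mask the population gradient. It does not cover SGD, whose gradients reveal individual samples. On specially designed networks, SGD emulates every efficient learner [AS20, AKMSS21].

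**From the trajectory:** One can follow the overlap between the first layer and the relevant coordinates [BGJ21, ABM22, BS26]. This treats the true sampling noise. It requires a narrow first layer, neurons that do not interact, or a horizon of $O(d)$ steps.

Remark 2 and Appendix B.5 of [ABM23] point to this gap, and ask whether the regularity of a network can play the role of a query constraint. We address the following form of their question:

> *Does the sampling noise of SGD enforce the leap lower bound, with the conjectured exponent, on wide and deep networks?*

There are two obstacles. First, polynomial losses are not allowed, since the exponent is the content of the conjecture. Second, we cannot assume that the gradient noise is well conditioned. Its covariance degenerates whenever a neuron has small outgoing weights or two neurons nearly coincide, and both happen at saddle points.

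**Sparse functions on the hypercube.** Fix $h_*:\{\pm1\}^P\to\mathbb R$ and a noise level $\varsigma\ge0$. For a hidden injection $\pi:[P]\to[d]$, a sample is $Z=(x,y)$ with
$$x\sim\mathrm{Unif}(\{\pm1\}^d),\qquad y=h_*(x_\pi)+\varsigma\zeta,\qquad \zeta\sim\mathsf N(0,1),$$
where $x_\pi=(x_{\pi(1)},\dots,x_{\pi(P)})$. A network is a function $f(\theta,x)$ with parameters $\theta\in\mathbb R^N$, $N\ge d$. Its risk is $R(\theta)=\mathbb E_x(f(\theta,x)-h_*(x_\pi))^2$. Processing one sample takes order $N$ operations, so $T$ steps of online SGD take time of order $NT$.

**The example of staircases.** Figure 1 of [ABM23] shows the training of
$$h_*(z)=z_1+z_1\cdots z_5+z_1\cdots z_9+z_1\cdots z_{14},$$
whose successive monomials add $1,4,4$ and $5$ coordinates. In the regimes that we treat, our theorems show that the risk cannot fall appreciably below $3$ before time $d^4$, nor below $1$ before time $d^5$, up to a logarithm. At bounded width these are the predicted $d^3$ and $d^4$ samples.

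### 1.1 The leap and its plateaus

Write $h_*=\sum_S\hat h_*(S)\chi_S$, with $\chi_S(z)=\prod_{i\in S}z_i$. The leap of a family of sets is the least $k$ for which the sets can be ordered so that each adds at most $k$ elements to the union of the earlier ones. $\mathrm{Leap}(h_*)$ is the leap of the Fourier support of $h_*$ [ABM23].

The distribution of a stochastic gradient depends on more than the conditional mean of the label. We therefore use the larger family of detectable sets from [JMS24]:
$$\mathcal S^*(h_*)=\big\{S\subseteq[P]:\ \mathbb E[\chi_S(z)\mid h_*(z)]\not\equiv0\big\}.$$

**Definition 1 (Plateaus).** A set $A\subseteq[P]$ is *$k$-closed* if every $S\in\mathcal S^*(h_*)$ satisfies $S\subseteq A$ or $|S\setminus A|\ge k$. Such sets are stable under intersection, so there is a smallest one, $A_k$. The *$k$-th plateau* is
$$R_k=\sum_{S\not\subseteq A_k}\hat h_*(S)^2 .$$

In words, $A_k$ holds the coordinates reachable by leaps smaller than $k$, and $R_k$ is the best risk attainable from them. The largest $k$ with $R_k>0$ is the leap of $\mathcal S^*(h_*)$, which is the statistical-query (SQ) leap of [JMS24]. It can be smaller than $\mathrm{Leap}(h_*)$, but the two agree in the following cases.

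- **Two-valued targets.** Here $\mathcal S^*(h_*)$ is the Fourier support together with $\emptyset$.
- **Nested staircases** $\sum_l c_l\,z_1\cdots z_{P_l}$, with $0=P_0<P_1<P_2<\cdots$ and $c_l\neq0$. Every detectable set is a union of blocks $(P_{l-1},P_l]$, so the union of the blocks shorter than $k$ is $k$-closed. Hence $R_k=\sum_{l'\ge l}c_{l'}^2$, where $l$ is the first block of length at least $k$. The leaps need not be increasing.

### 1.2 Summary of our contributions

**Overview.** We prove that training does not pass the $k$-th plateau before time $d^k/\log d$. The hypotheses on the network are upper bounds on its size and its derivatives, together with a degree bound in two of the three theorems. Nothing is assumed about alignment, conditioning or the interaction between neurons.

| | Network | Batch size | Step size | Added noise | Labels |
|---|---|---|---|---|---|
| Theorem 1 | polynomial | $1$ | polynomially small | $\eta^r$, any fixed $r$ | noisy |
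| Theorem 2 | any smooth | $1$ | polynomially small | $o(1)$ times the gradient bound | noisy or exact |
| Theorem 3 | polynomial | $\ge N\,\mathrm{polylog}(d)$ | any, with any optimizer | none | noisy |

*Table 1: Three regimes in which passing the $k$-th plateau takes time $\tilde\Omega(d^k)$.*

These results give the following picture.

**Computational time.** At bounded width, $N=O(d)$, and we obtain the conjectured $\tilde\Omega(d^{k-1})$ samples. Extra parameters can save samples at most in proportion, so they cannot save time. For large $k$, noisy $k$-parities can be learned in time $d^{0.8k+O(1)}$ by fast matrix multiplication [Val15]. Gradient training in these regimes is therefore unconditionally slower than the best known algorithm.

**What regularity does.** Two consecutive iterates can reveal the sample used between them. We show that a single iterate does not, because earlier randomness hides the latest sample. At the start of training, that randomness comes from the Gaussian initialization.

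**Degenerate noise.** The sampling noise need not cover every direction. It only has to cover the directions in which the next sample could move the weights. For polynomial networks we prove that it does, to every fixed order in the step size.

**Scope.** We prove only the lower-bound half of the conjecture, on the hypercube, and we do not reach $\mathrm{Leap}(h_*)$ when it exceeds the SQ leap. At batch size one we need small steps and a nonzero perturbation. ReLU networks are not covered.

### 1.3 Related works

Query lower bounds for sparse functions are given in [ABM23, JMS24], and bounds for noisy gradient descent in [AB22, SS25]. Upper bounds with the leap exponent for parities appear in [Gla24] for degree two and in [KCGK24] for sign SGD. Reusing samples can beat the CSQ exponent for real-valued targets [DTA+24, LOSW24]. Memory lower bounds such as [Raz16] do not help here, since the weights have room for the $O(\log d)$ samples that determine the target.

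Barzilai and Shamir [BS26] prove lower bounds for unmodified SGD. Their general theorem needs first-layer width $\tilde O(\sqrt d)$ and is conditional on a bound on a gradient condition number along the trajectory. They reach polynomial width for two-layer networks with the correlation loss, where the neurons decouple. Our results need none of these restrictions, while theirs need no perturbation.

Abbe and Sandon [AS20] show that SGD fails on parities when the initialization and the updates are perturbed, with update noise of variance cubic in the step size $\eta$. This is the closest precedent for Theorem 2. Their bound has an error term that grows like $T\eta^2$, which ties the step size to the horizon. Theorem 2 removes this link and gives the sharp exponent, and Theorem 1 lowers the noise to an arbitrary power of $\eta$.

For mini-batches, [AKMSS21] shows that coarsely rounded gradients are no stronger than statistical queries. It also shows that precise gradients of a designed piecewise-linear network simulate any learner, at any polynomial batch size. Theorem 3 shows that this second phenomenon disappears for polynomial networks with label noise.

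Several of our tools come from elsewhere. Cheu and Ullman [CU21] prove a $d^{k/2}$ sample lower bound for parities, by a hybrid argument, for streaming algorithms whose state hides each sample. Proposition 1 below refines their argument to give $d^k/N$. The idea that SGD has some intrinsic privacy was tested empirically in [HT19]. We also adapt the entropy increments of [KV83], the shift couplings of [Wan14, AC24], and the nilpotent lifting and integration by parts used for hypoelliptic diffusions [RS76, Bis81, KS87].

## 2 Lower bounds for online SGD

Throughout, $h_*$, $\varsigma$, $k$ and $\varepsilon>0$ are fixed, $d\to\infty$, and $\pi$ is uniformly random. Each theorem specifies a region $\Omega\subseteq\mathbb R^N$ on which the network is not too large, and bounds the probability of the event
$$\mathcal E=\big\{\theta_t\in\Omega\text{ for all }t<T,\ \text{ and }\ R(\theta_T)\le R_k-\varepsilon\big\}.$$
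If the training procedure and $\Omega$ are symmetric under permutations of the inputs, as for fully-connected networks with i.i.d. weights, then the same bound holds for every fixed $\pi$.

### 2.1 Algorithm

We train all parameters at once, on a fresh sample at each step:
$$\theta_0=\bar\theta+s_0\xi,\qquad \theta_{t+1}=\theta_t-\eta_t\nabla_\theta\,\ell\big(y_t,f(\theta_t,x_t)\big)+\rho\,\xi_t. \tag{1}$$
The vectors $\xi,\xi_0,\xi_1,\dots$ are independent $\mathsf N(0,I_N)$. The center $\bar\theta$ is arbitrary, and may be random, provided it is independent of everything else. The step sizes are fixed in advance. The perturbation $\rho\xi_t$ is the only departure from plain SGD.

### 2.2 Polynomial networks

**Assumption 1.** The network $f(\theta,x)$ is a polynomial of degree at most $D=O_d(1)$ in $(\theta,x)$. For some $L\ge N$, the region is $\Omega=\{\Psi\le1\}$, where
$$\Psi(\theta)=\sum_{j=0}^DL^{-2j-2}\,\mathbb E_x\|\nabla_\theta^jf(\theta,x)\|_F^2 .$$

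This covers fully-connected networks of constant depth with a polynomial activation. With $L=N$, the region $\Omega$ contains all networks whose biases, first-layer row $\ell_2$ norms and later row $\ell_1$ norms are polylogarithmic. Indeed, by induction on the layers, each partial derivative of such a network has polylogarithmic moments.

**Theorem 1 (Polynomial networks).** *For every integer $r\ge1$ there is a constant $C_r$, depending only on $r$, such that the following holds. Let $f$ satisfy Assumption 1 and let $\varsigma>0$. Run (1) on the square loss $\frac12(y-f)^2$ with a constant step size $\eta$, where*
$$d^{-O(1)}\le\eta\le L^{-C_r},\qquad \eta^r\le\rho\le\eta,\qquad s_0^2\ge\eta .$$
*If $NT=o(d^k/\log d)$, then $\mathbb P(\mathcal E)\to0$.*

The exponent $C_r$ depends neither on the leap nor on the degree of the network. We have not optimized it, so the theorem is informative when $d^k$ is much larger than $L^{C_r}$.

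For example, fix $L=d^{a}$, take $k$ large, and use the step size $\eta=d^{-k/2}$, which is the effective scaling in [ABM23]. With $r=4$ and $\rho=\eta^4$, the sum of all perturbations over the whole run has norm $O(d^{-3k/2})$. The signal in a single update from a random initialization has size about $\eta d^{-(k-1)/2}\ge d^{-k}$. The perturbation is thus far too small to mask the signal. Its role in the proof is to absorb a Taylor remainder and to keep an entropy finite. The proof is in Appendix C.

### 2.3 General smooth networks

With a larger perturbation, we can treat any architecture and any smooth loss, and the labels may be noiseless.

**Assumption 2.** The loss $\ell(y,f(\theta,x))$ is $C^2$ in $\theta$, and $\Omega$ is closed and convex. For $\theta\in\Omega$ and $|y|\le\log d$, its gradient has norm at most $G$ and its Hessian has nuclear norm at most $\Lambda$.

We write $\rho=\tau\eta G/\sqrt N$, so that $\tau$ is the size of the perturbation relative to the largest gradient step.

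**Theorem 2 (Smooth networks).** *Under Assumption 2, run (1) with $0\le\eta_t\le\eta$, $d^{-O(1)}\le\tau\le1$ and $s_0\ge18\,\eta G\log^2d$. Suppose that, for a constant $c>0$,*
$$\eta\Lambda\le\tau^6N^{-2-c},\qquad\text{or}\qquad\varsigma>0\ \text{ and }\ \eta\Lambda\le\tau^4N^{-1-c}.$$
*If $NT=o(d^k/\log d)$, then $\mathbb P(\mathcal E)\to0$.*

Consider a two-layer sigmoid network of width $M$ with the square loss. Let $\Omega$ bound the $\ell_1$ norm of the second layer by $\mathrm{polylog}(d)$ and leave the first layer free. Then $\Lambda=\tilde O(d+M\sqrt d)$. For bounded $M$ and noisy labels, the theorem allows every step size $\eta\le d^{-2-c'}$, with $\tau\to0$. This includes $\eta=d^{-k/2}$ for all $k\ge5$.

The same proof gives exponential bounds, with a step size that does not depend on the horizon.

**Corollary 1 (Dense parities).** *Let $y=\chi_S(x)$ for a uniformly random $S\subseteq[d]$. Under Assumption 2, let $N$ and $1/\tau\ge1$ be polynomial in $d$. Suppose $0\le\eta_t\le\eta$, $\eta\Lambda\le\tau^2/(301Nd^2)$ and $s_0\ge18\,\eta Gd$. If $T\le2^{(1-c)d}$ for a constant $c>0$, then the probability that (1) stays in $\Omega$ and ends with risk at most $1-\varepsilon$ tends to $0$.*

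Both statements are proved in Appendix D.

## 3 Lower bound for exact mini-batch gradients

With large batches we need no perturbation and no restriction on the updates. A *first-order method with batch size $b$* receives at round $t$ the exact vector
$$\sum_{i=1}^b\big(y_i-f(\theta_t,x_i)\big)\nabla_\theta f(\theta_t,x_i),$$
computed on a fresh batch. It chooses $\theta_{t+1}$ as an arbitrary randomized function of all the vectors seen so far. This includes mini-batch SGD, momentum, Adam, projections and layerwise training, from any initialization.

**Theorem 3 (Mini-batches).** *Let $\varsigma>0$. Suppose that $f$ is differentiable in $\theta$ and has degree at most $D=O_d(1)$ in $x$. Let $\Omega=\{\theta:\mathbb E_xf(\theta,x)^2\le F^2\}$ for a constant $F$. There is a constant $C$ such that every first-order method with $b\ge N\log^Cd$ and $NbT=o(d^k)$ has $\mathbb P(\mathcal E)\to0$.*

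The condition $\theta_t\in\Omega$ only says that the risk stays bounded. The proof is in Appendix E.

**Remark 1 (The trade-off is attained).** Let $h_*=z_1\cdots z_k$ and $4kd\le N\le d^{k/2}$. Number the $k$-subsets of $[d]$, and choose $k$ distinct primes in $[N/4k,N/2k]$. For each prime and each residue, form the normalized sum of the $\chi_S$ whose number has that residue. Take a network that is linear in these features, plus a term $\prod_{a\le k}\langle w_a,x\rangle$.

The target has correlation $\Theta(\sqrt{N/d^k})$ with one feature per prime and is orthogonal to the others. One gradient at $\theta=0$, on $\tilde O(d^k/N)$ samples, therefore identifies the $k$ residues. These determine the support, and the product term then represents the target.

## 4 Discussion

**Summary of contributions:** We proved the conjectured time lower bound $\tilde\Omega(d^{\mathrm{Leap}})$ for two-valued targets and nested staircases, in three regimes that allow wide and deep networks with degenerate gradient noise. The form of regularity that acts as a query constraint is that the weights hide the latest sample.

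**Future work:** The main question is for which architectures Theorem 1 holds with $\rho=0$. One would also like an exponent $C_r$ independent of $r$, and a version for ReLU networks. Finally, when the leap exceeds the SQ leap, our argument does not decide which of the two governs a given architecture.

## Appendix A. Intuition for the proofs

Replace SGD by a diffusion, and compare pure-noise labels with labels that contain a parity $\chi_S$. The drift changes by $\eta\,\mathbb E[\chi_S\nabla f]$, while the noise has covariance of order $\eta^2\mathbb E[\nabla f\nabla f^{\mathsf T}]$. The information in the drift, per step, is then the squared norm of the projection of $\chi_S$ on the span of the $N$ partial derivatives of $f$. Its average over $S$ is at most $N/\binom dk$, whatever the conditioning.

This heuristic is not a proof, because the true trajectory can reveal every sample. We use three facts in its place.

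1. Given the weights from $m$ steps ago, the current weights hide the latest sample (Appendices C and D).
2. Over a window of $n$ steps, the information that the weights hold about their latest sample averages $\tilde O(N/n)$ (Lemma 4). By the first fact, only a fraction $d^{-k}$ of it concerns a typical support (Lemma 3).
3. These small effects add linearly within a window, but in squares across windows (Proposition 1).

The total is $\frac Tn\cdot n^2\cdot\frac{N}{nd^k}=\frac{NT}{d^k}$.

## Appendix B. From hidden samples to lower bounds

### B.1 Preliminaries

We write $C$ for constants that do not depend on $d$ and may change from line to line. A quantity is *negligible* if it is $O(d^{-p})$ for every $p$.

For probability measures, $\mu\approx_\delta\nu$ means that $\mu(E)\le C\nu(E)+C\delta$ and $\nu(E)\le C\mu(E)+C\delta$ for all events $E$. We omit $\delta$ when it is negligible. This relation can be chained a bounded number of times. It is preserved by Markov kernels, and by mixtures when the constants are uniform.

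We use three standard facts [OD14, Nua06]. Let $p$ and $Y_i$ be polynomials in independent uniform signs and standard Gaussians, with values in a Euclidean space. Let $\nabla=(\partial_i)_i$ be the gradient in some of the Gaussian variables $\omega_i$. Then, for $q\ge2$,
$$\|p\|_q\le(q-1)^{\deg(p)/2}\|p\|_2,\qquad \mathbb E\|\nabla p\|_F^2\le\deg(p)\,\mathbb E|p|^2, \tag{2}$$
$$\mathbb E\Big|\sum_i(\omega_iY_i-\partial_iY_i)\Big|^2\le\sum_i\mathbb E|Y_i|^2+\sum_i\mathbb E\|\nabla Y_i\|_F^2. \tag{3}$$

### B.2 The null model

We may assume that $R_k>0$. Put $A=A_k$ and condition on $\pi|_A$. We write $\mathbb E_\pi$ for the average over the rest of $\pi$. Let $\mathsf P_\pi$ be the law of a sample. Let $\mathsf Q$ be its law when the arguments of $h_*$ outside $A$ are replaced by fresh uniform signs. For a given algorithm, $\mathrm{TV}_\pi$ is the total variation distance between the laws of $\theta_T$ under $\mathsf P_\pi$ and under $\mathsf Q$.

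**Lemma 1.** *(a) We have $\mathsf P_\pi=(1+\phi_\pi)\mathsf Q$. With $\mathcal D=4^{-P}\binom{d-P}k$ and $d\geq 3P$,*
$$|\phi_\pi|\le C,\qquad\mathbb E_\pi\langle\phi_\pi,F\rangle_{\mathsf Q}^2\le\|F\|_{\mathsf Q}^2/\mathcal D\quad\text{for all }F\in L^2(\mathsf Q). \tag{4}$$
*If $\varsigma>0$, then also $1+\phi_\pi\ge e^{-C(1+|y|)}$.*

*(b) Every algorithm satisfies $\mathbb P(R(\theta_T)\le R_k-\varepsilon)\le\mathbb E_\pi\mathrm{TV}_\pi+O(1/d)$.*

*Proof.* (a) Let $p(y|z)$ be the density or mass function of the label. Then $1+\phi_\pi=p(y|z)/\mathbb E[p(y|z)\mid z_A]$ at $z=x_\pi$, and this lies in $[0,2^P]$. The lower bound for $\varsigma>0$ follows by comparing Gaussian densities with bounded means.

Since $p(y|z)$ depends on $z$ only through $h_*(z)$, its Fourier support in $z$ lies in $\mathcal S^*(h_*)$. As $A$ is $k$-closed,
$$\phi_\pi=\sum_{S\subseteq[P]\setminus A,\ |S|\ge k}c_S(y,x_{\pi(A)})\,\chi_{\pi(S)}(x),\qquad|c_S|\le1 .$$
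Expand $F=\sum_{S'\subseteq[d]\setminus\pi(A)}F_{S'}(y,x_{\pi(A)})\chi_{S'}(x)$. This sum is orthogonal under $\mathsf Q$, so $\langle\phi_\pi,F\rangle^2\le2^P\sum_S\|F_{\pi(S)}\|^2$. Each $\pi(S)$ is uniform over at least $\binom{d-P}k$ sets, which gives (4).

(b) Under $\mathsf Q$, the function $f=f(\theta_T,\cdot)$ is independent of $\pi$. If its risk is at most $R_k-\varepsilon$, then $\|f\|\le2\|h_*\|$ and
$$R_k-\varepsilon\ge\sum_{S\not\subseteq A}\big(\hat h_*(S)-\hat f(\pi(S))\big)^2\ge R_k-2\|h_*\|\Big(\sum_{S\not\subseteq A}\hat f(\pi(S))^2\Big)^{1/2}.$$
The last sum has mean at most $2^P\|f\|^2/(d-P)$ over $\pi$. By Markov's inequality, the event has probability $O(1/d)$ under $\mathsf Q$. ∎

### B.3 Bounding the contribution of one sample

**Lemma 2 (Gaussian shifts).** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors, independent of a variable $\mathcal G$. Let $a_i$ be a function of $(\mathcal G,\xi_1,\dots,\xi_{i-1})$. Suppose that $\kappa\ge1$, $\delta\ge e^{-\kappa}$, and $\sum_i|a_i|^2\le1/\kappa$ with probability at least $1-\delta$. Then $\mathrm{Law}(\mathcal G,\xi+a)\approx_\delta\mathrm{Law}(\mathcal G,\xi)$.*

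*Proof.* Replace $a_i$ by $0$ from the first index at which the partial sum would exceed $1/\kappa$. This costs $\delta$ in total variation. Let $\mathcal L=\exp(-\sum_i\langle a_i,\xi_i\rangle-\frac12\sum_i|a_i|^2)$. Under the measure with density $\mathcal L$, the pair $(\mathcal G,\xi+a)$ has the original law of $(\mathcal G,\xi)$.

We have $\mathbb E\mathcal L^p\le e^{p(p-1)/2\kappa}$ for $p\notin(0,1)$. Taking $p=-\kappa$ and $p=\kappa+1$ gives $\mathbb P(\mathcal L<e^{-2})\le e^{-\kappa}$ and $\mathbb E[\mathcal L;\mathcal L>e^2]\le e^{-\kappa}$. These imply the two inequalities. ∎

Let $Z\sim\mathsf Q$. We say that a variable $W$ *hides* $Z$ with error $\delta$ if $\mathrm{Law}(Z,W)\approx_\delta\mathsf Q\otimes\nu$ for some probability measure $\nu$.

**Lemma 3 (Hidden samples).** *Assume (4). If $W$ hides $Z$ with error $\delta$ and $\mathbb P(W'\ne W)\le\delta$, then*
$$\mathbb E_\pi\big\|\mathbb E[\phi_\pi(Z)\mid W']\big\|_2^2\le C\Big(\frac{I(Z;W)}{\mathcal D}+\delta\Big).$$

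*Proof.* First take $W'=W$, and assume that the mutual information is finite. Taking marginals gives $\mathrm{Law}(W)\approx_\delta\nu$. Hence $\mathrm{Law}(Z,W)\approx_\delta\mathsf Q\otimes\mathrm{Law}(W)$, with some constant $C_1\ge1$. Let $\mathcal L(z,w)$ be the density of the first measure with respect to the second. Applying the comparison to the event $\{\mathcal L>2C_1\}$ shows that it has probability at most $2C_1\delta$ under $\mathrm{Law}(Z,W)$.

We have $\mathbb E[\phi_\pi\mid W=w]=\langle\phi_\pi,\mathcal L(\cdot,w)-1\rangle_{\mathsf Q}$. Split $\mathcal L-1=F_1+F_2$ according to whether $\mathcal L\le2C_1$ or not. Then $F_1^2\le C(\mathcal L\log\mathcal L-\mathcal L+1)$, and the right side integrates to $C\,I(Z;W)$. By (4), $F_1$ contributes at most $C\,I(Z;W)/\mathcal D$. The integral $\int F_2\,d\mathsf Q$ lies in $[0,1]$ and has mean at most $2C_1\delta$, so $F_2$ contributes at most $C\delta$.

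For general $W'$, write $F(W')=\mathbb E[\phi_\pi\mid W']$ with $|F|\le C$. Then
$$\mathbb EF(W')^2\le\mathbb E[\phi_\pi F(W)]+C\delta\le\tfrac12\|\mathbb E[\phi_\pi\mid W]\|_2^2+\tfrac12\mathbb EF(W')^2+C\delta .$$
Rearranging proves the claim. ∎

**Lemma 4 (Entropy budget).** *Let $\theta_0\in\mathbb R^N$ be fixed, and let $\theta_{i+1}=\theta_i-g_i(\theta_i)+\rho_i\xi_i$ with $\rho\le\rho_i\le\rho'$. Here $g_i$ is determined by $Z_i$ and by fresh randomness, both independent of the $\xi$'s. Suppose that $|g_i|\le a$, and that $g_i$ is Lipschitz with Jacobian of nuclear norm at most $\beta\le\frac12$ almost everywhere. Then*
$$\sum_{i=1}^nI(Z_i;\theta_{i+1})\le N\log\frac{(n+1)(a+\rho')}\rho+2n\beta .$$

*Proof.* Let $\mathsf H$ denote differential entropy. Given $(Z_i,g_i,\xi_i)$, the variable $\theta_{i+1}$ is a bi-Lipschitz image of $\theta_i$. Moreover $|\log\det(I-\nabla g_i)|\le\sum_{j\ge1}\beta^j/j\le2\beta$. Hence $\mathsf H(\theta_{i+1}\mid Z_i)\ge\mathsf H(\theta_i)-2\beta$, that is,
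$$I(Z_i;\theta_{i+1})\le\mathsf H(\theta_{i+1})-\mathsf H(\theta_i)+2\beta .$$
The sum telescopes. We have $\mathsf H(\theta_1)\ge\frac N2\log(2\pi e\rho^2)$. Finally, $\mathbb E|\theta_{n+1}-\theta_0|^2\le N(n+1)^2(a+\rho')^2$, and the Gaussian maximizes entropy for a given second moment. ∎

### B.4 Summing the contributions

Consider a Markov chain $(\theta_t)_{-m\le t\le T}$ in which $\theta_{t+1}$ is a function of $\theta_t$, the sample $Z_t$ and fresh randomness. The sample is ignored when $t<0$.

For a test function $\psi$ with values in $[0,1]$, let $u_t(\theta)$ be the expectation of $\psi(\theta_T)$ given $\theta_t=\theta$ when the samples follow $\mathsf P_\pi$. All other expectations in this subsection are taken with samples from $\mathsf Q$. Put $U_t=u_t(\theta_t)$ and
$$q_t=\mathbb E\big[(1+\phi_\pi(Z_t))(U_{t+1}-U_t)^2\big],\qquad q_t^0=\mathbb E(U_{t+1}-U_t)^2 .$$

**Proposition 1.** *Suppose that, for all $\pi$ and $\psi$,*
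$$\sum_{t=-m}^{T-1}q_t^0\le K\Big(1+\sum_{t=-m}^{T-1}q_t\Big). \tag{5}$$
*Let $n\ge Km^2$ be an integer, and let $e_{s,t}=\mathbb E[\phi_\pi(Z_t)\mid\theta_{s-m},\theta_{t+1}]$. Then*
$$\mathbb E_\pi\mathrm{TV}_\pi^2\le24\,T\max_{0\le s<T}\ \sum_{s\le t<\min(s+n,T)}\mathbb E_\pi\|e_{s,t}\|_2^2 .$$

*Proof.* Fix $\pi$ and $\psi$, and write $\phi_t=\phi_\pi(Z_t)$. Given the past up to $\theta_t$, the variable $(1+\phi_t)U_{t+1}$ has mean $U_t$. Therefore
$$\mathbb EU_t-\mathbb EU_{t+1}=\mathbb E[\phi_tU_{t+1}],\qquad\mathbb EU_{t+1}^2-\mathbb EU_t^2=q_t-\mathbb E[\phi_tU_{t+1}^2]. \tag{6}$$
The terms containing $\phi_t$ vanish for $t<0$.

**Step 1: Windows.** For $-n<j<T$, let $J_j=[j,j+n)\cap[0,T)$ and $s_j=\max(j,0)$. Each $t\in[0,T)$ lies in exactly $n$ windows. Define
$$\bar U_{j,t}=\mathbb E[U_t\mid\theta_{s_j-m}],\qquad\Delta_{j,t}=\mathbb E(U_t-\bar U_{j,t})^2,$$
$$v_j^2=\max_{t\in J_j}\Delta_{j,t+1},\qquad\epsilon_j=\sum_{t\in J_j}\|e_{s_j,t}\|_2,\qquad\alpha=\frac1n\sum_j\epsilon_jv_j .$$
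Let $t\in J_j$ and $e=e_{s_j,t}$. Since $\phi_t$ has mean zero given $\theta_{s_j-m}$,
$$\bar U_{j,t}-\bar U_{j,t+1}=\mathbb E[\phi_tU_{t+1}\mid\theta_{s_j-m}]=\mathbb E\big[e\,(U_{t+1}-\bar U_{j,t+1})\mid\theta_{s_j-m}\big].$$
In the same way, $\mathbb E[\phi_tU_{t+1}^2]=\mathbb E[e\,(U_{t+1}^2-\bar U_{j,t+1}^2)]$. All the $U$'s lie in $[0,1]$, so Cauchy–Schwarz gives
$$|\mathbb E[\phi_tU_{t+1}]|\le\|e\|_2v_j,\qquad|\mathbb E[\phi_tU_{t+1}^2]|\le2\|e\|_2v_j,\qquad|\mathbb E\bar U_{j,t}^2-\mathbb E\bar U_{j,t+1}^2|\le2\|e\|_2v_j. \tag{7}$$
Sum (6) over $t$, and average (7) over the windows that contain $t$. This gives
$$|\mathbb EU_0-\mathbb EU_T|\le\alpha,\qquad\sum_{t=-m}^{T-1}q_t\le1+2\alpha. \tag{8}$$

**Step 2: Bounding the variances.** We have $\Delta_{j,t}=\mathbb EU_t^2-\mathbb E\bar U_{j,t}^2$. By (6) and (7), $\Delta_{j,t+1}-\Delta_{j,t}\le q_t+4\|e_{s_j,t}\|_2v_j$ for $t\in J_j$. Hence
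$$v_j^2\le\Delta_{j,s_j}+\sum_{t\in J_j}q_t+4\epsilon_jv_j .$$
For $j<0$ we use $\Delta_{j,s_j}\le1$. For $j\ge0$ we use
$$\Delta_{j,j}\le\mathbb E(U_j-U_{j-m})^2\le m\sum_{t=j-m}^{j-1}q_t^0 .$$
Summing over $j$ and applying (5) and (8),
$$\frac1n\sum_jv_j^2\le1+\frac{m^2}n\sum_tq_t^0+\sum_tq_t+4\alpha\le4+8\alpha .$$

**Step 3: Concluding.** Let $\mathcal A=\frac1n\sum_j\epsilon_j^2$, which does not depend on $\psi$. Cauchy–Schwarz gives $\alpha^2\le(4+8\alpha)\mathcal A$, and so $\min(\alpha,1)^2\le12\mathcal A$.

The means of $\psi(\theta_T)$ under $\mathsf P_\pi$ and $\mathsf Q$ are $\mathbb EU_0$ and $\mathbb EU_T$. By (8), $\mathrm{TV}_\pi^2\le12\mathcal A$. There are fewer than $T+n$ windows, and $\epsilon_j^2\le\min(n,T)\sum_{t\in J_j}\|e_{s_j,t}\|_2^2$. The claim follows from $(T+n)\min(n,T)\le2nT$. ∎

**Remark 2.** If $\varsigma>0$ and $T\le d^k$, then (5) holds with $K=d^{o(1)}$. Indeed, $|y|\le\log^{2/3}d$ outside a negligible event, and there $1+\phi_\pi\ge d^{-o(1)}$ by Lemma 1.

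## Appendix C. Proof of Theorem 1: polynomial networks

In this appendix, $c$ denotes exponents that depend only on $r$ and may change from line to line. For a random vector or tensor $X$, we write $X\prec a$ if $\|X\|_q\le C_qL^ca$ for every $q\ge2$. The factor $C_q$ may depend on $q,r,D,h_*$ and $\varsigma$, but the exponent $c$ may not depend on anything except $r$.

This relation is stable under products. Since $L\ge d$, it implies $|X|\le L^{c+1}a$ outside a negligible event. For a polynomial of bounded degree it suffices, by (2), to check $q=2$.

### C.1 Products of unipotent matrices hide their last factor

Let $\mathfrak n$ be an algebra of $M\times M$ matrices, with $M\le L^c$, in which every product of $r+1$ elements vanishes. Let $v$ be a vector of independent signs and standard Gaussians, and let $\omega\sim\mathsf N(0,1)$ be independent of $v$. Consider
$$\gamma(v,\omega)=\gamma^\circ(v,\omega)\,\gamma'(v),$$
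where $\gamma^\circ$ and $\gamma'$ are polynomials of bounded degree with values in $I+\mathfrak n$, and $\gamma^\circ$ has degree at most $r$ in $\omega$. Let $\gamma_i=\gamma(v_i,\omega_i)$ be independent copies, also independent of $(v,\omega)$. Put $W_i=\gamma_1\cdots\gamma_i$ and $W_0=I$.

**Lemma 5.** *Suppose that $\gamma^\circ(v,\omega^*(v))=I$ for some polynomial $\omega^*\prec1$ of bounded degree. Then there is an integer $m\le L^c$ such that*
$$\mathrm{Law}\big(v,\,W_m\gamma^\circ(v,\omega)\big)\approx\mathrm{Law}(v,W_m).$$
*The integer $m$ and the implied constants do not depend on the coefficients of $\gamma^\circ$ and $\gamma'$.*

*Proof.* Let $J=\lceil L\rceil M^2$ and $m=Jb$, where the integer $b\ge4r$ is chosen at the end. No exponent or constant below depends on $b$.

**Step 1: A norm adapted to the noise.** Inverses in $I+\mathfrak n$ are polynomials, since $(I+a)^{-1}=\sum_{j\le r}(-a)^j$. Define
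$$X(v,\omega)=(\partial_\omega\gamma)\gamma^{-1}=(\partial_\omega\gamma^\circ)(\gamma^\circ)^{-1}\in\mathfrak n,\qquad Y_i=\mathrm{Ad}_{W_{i-1}}X(v_i,\omega_i),$$
where $\mathrm{Ad}_Wa=WaW^{-1}$. For $W\in I+\mathfrak n$, the operator $\mathrm{Ad}_W-I$ maps $\mathfrak n^j$ into $\mathfrak n^{j+1}$. Any product of $r$ such operators therefore vanishes on $\mathfrak n$. Expanding $\mathrm{Ad}_{W_i}=\prod_{j\le i}(I+(\mathrm{Ad}_{\gamma_j}-I))$ shows that $\mathrm{Ad}_{W_i}$ and $Y_i$ are polynomials whose degree is bounded uniformly in $i$.

By independence, $S_i:=\mathbb E[Y_i\otimes Y_i]=\mathsf A^{i-1}S_1$, where $\mathsf A=\mathbb E[\mathrm{Ad}_\gamma\otimes\mathrm{Ad}_\gamma]$. The operator $\mathsf A-I$ raises the total filtration degree on $\mathfrak n\otimes\mathfrak n$, so $(\mathsf A-I)^{2r}=0$. Thus $S_i$ is a polynomial in $i$ of degree less than $2r$.

Any polynomial $p$ of degree less than $2r$ that is nonnegative on the positive integers satisfies
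$$p(i)\le CJ^{2r}\cdot\frac1b\sum_{j\le b}p(j)\qquad\text{for }1\le i\le m+1. \tag{9}$$
To see this, let $b'=\lfloor b/2r\rfloor$, apply Lagrange interpolation at the nodes $j,j+b',\dots,j+(2r-1)b'$, and average over $j\le b'$.

Let $\Sigma=\frac1b\sum_{i\le b}S_i$, and let $\mathbb H\subseteq\mathfrak n$ be its range. If a linear form vanishes on $\mathbb H$, then its second moment at $Y_i$ is a polynomial in $i$ with $b$ zeros, so it vanishes for all $i$. Hence $\mathbb H$ is the smallest subspace that contains all the $Y_i$. For an independent $\gamma$, the variable $\mathrm{Ad}_\gamma Y_i$ has the law of $Y_{i+1}$, so $\mathbb H$ is invariant under $\mathrm{Ad}_\gamma$. If $\mathbb H=0$, then $X=0$ and $\gamma^\circ=I$, and there is nothing to prove.

Otherwise, give $\mathbb H$ the inner product in which $\Sigma$ is the identity. By (9), $\mathbb E|Y_i|^2\le CJ^{2r}M^2$. Let $\nabla$ be the gradient in $(\omega_1,\dots,\omega_m)$. By (2),
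$$Y_i\prec1,\qquad\nabla Y_i\prec1\qquad\text{for }i\le m+1. \tag{10}$$

**Step 2: The Gram matrix.** Let $\Gamma=\sum_{i\le m}Y_iY_i^{\mathsf T}$, as an operator on $\mathbb H$. We claim that, for some $c_1=c_1(r)$,
$$\mathrm{tr}\,\Gamma^{-1}\le L^{c_1}/m\quad\text{outside a negligible event.} \tag{11}$$
For $0\le j<J$, let $B_j$ be the restriction of $\mathrm{Ad}_{W_{jb}}$ to $\mathbb H$. Then $Y_{jb+i}=B_jY_i^{(j)}$, where $(Y_i^{(j)})_{i\le b}$ is a copy of $(Y_i)_{i\le b}$ that is independent of the first $jb$ factors. Since $\Sigma=I$,
$$\mathbb E\|B_j\|_F^2=\frac1b\sum_{i\le b}\mathbb E|Y_{jb+i}|^2 .$$
Hence $B_j\prec1$. Since $B_j$ is unipotent, we also have $B_j^{-1}=\sum_{l<r}(I-B_j)^l\prec1$.

Fix a unit vector $a\in\mathbb H$. Given the first $jb$ factors, $\sum_{i\le b}\langle a,Y_{jb+i}\rangle^2$ is a nonnegative polynomial of bounded degree with mean $b|B_j^{\mathsf T}a|^2$. By (2) and the Paley–Zygmund inequality, it exceeds half its mean with probability at least a constant $p_0>0$. So, except with probability $(1-p_0)^J$,
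$$a^{\mathsf T}\Gamma a\ge\frac b2\min_j\|B_j^{-1}\|^{-2}.$$
Outside a negligible event, $\max_j\|B_j^{-1}\|\le L^c$ and $\|\Gamma\|\le bL^c$. A net of the unit sphere with mesh $L^{-3c}/8$ has at most $\exp(CM^2\log L)$ points. Since $J\ge LM^2$, the union bound over the net is negligible. We obtain $\Gamma\succeq\frac b4L^{-2c}I$, which proves (11).

**Step 3: Integration by parts.** For $s\in[0,1]$, let $\omega^s=(1-s)\omega+s\,\omega^*(v)$ and $W^s=W_m\gamma^\circ(v,\omega^s)$. Then $W^0$ and $W^1$ are the two matrices in the statement, and
$$\partial_{\omega_i}W^s=Y_iW^s,\qquad\partial_sW^s=H^sW^s,\qquad H^s=(\omega^*-\omega)\,\mathrm{Ad}_{W_m}X(v,\omega^s).$$
The polynomial $\mathrm{Ad}_{W_m}X(v,\cdot)$ has degree at most $r^2+r$, and its value at $\omega$ has the law of $Y_{m+1}$. Its Hermite coefficients therefore lie in $\mathbb H$ and are $\prec1$. Since $\omega^*\prec1$, we get $H^s\prec1$, and then $\nabla H^s\prec1$ by (2).

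Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$\chi_1=\chi_0\big(mL^{-c_1}\mathrm{tr}\,\Gamma^{-1}\big),\qquad\beta=\chi_1\Gamma^{-1}H^s,$$
both extended by $0$ where $\Gamma$ is singular. Then $\sum_i\langle Y_i,\beta\rangle Y_i=\chi_1H^s$, and $\chi_1$ does not depend on $s$.

Let $F(v,W)\in[0,1]$ be smooth with compact support, and set $\mathcal F(s)=\mathbb E[\chi_1F(v,W^s)]$. Gaussian integration by parts gives
$$\mathcal F'(s)=\mathbb E\sum_i\langle Y_i,\beta\rangle\,\partial_{\omega_i}\big[F(v,W^s)\big]=\mathbb E[F(v,W^s)\,\Xi],$$
$$\Xi=\Big\langle\sum_i(\omega_iY_i-\partial_iY_i),\ \beta\Big\rangle-\sum_i\langle Y_i,\partial_i\beta\rangle .$$
By (10) and (3), the arrays $(Y_i)_{i\le m}$ and $(\nabla Y_i)_{i\le m}$ and the vector $\sum_i(\omega_iY_i-\partial_iY_i)$ are all $\prec\sqrt m$. Consequently $\nabla\Gamma\prec m$. On the support of $\chi_1$ we have $\|\Gamma^{-1}\|\le2L^{c_1}/m$. There $\nabla(\Gamma^{-1})\prec1/m$ and $\nabla\chi_1\prec1$. Thus $\beta\prec1/m$ and $\nabla\beta\prec1/m$, and Cauchy–Schwarz gives
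$$\Xi\prec m^{-1/2}.$$
Now choose $b=\lceil L^{c}\rceil$ with $c$ large. Then $\|\Xi\|_2\le C$, and outside a negligible event $|\Xi|\le1=\chi_1$. Hence $|\mathcal F'|\le\mathcal F+\delta$, with $\delta$ negligible and independent of $F$ and $s$. By Grönwall's inequality, $\mathcal F(0)\le e(\mathcal F(1)+\delta)$, and the same holds with $0$ and $1$ exchanged. Removing $\chi_1$ costs a negligible amount by (11). Approximating indicators by functions $F$ finishes the proof. ∎

### C.2 Proof of Theorem 1

We take $m$ from Lemma 5, applied to the matrices built in Step 4, and we set $n=dm^2$. Both are at most $L^c$. We choose $C_r$ last, so that $\sqrt\eta\,L^c\le1$ for each of the finitely many exponents $c$ that appear.

**Step 0: The chain.** Split the label noise into two independent parts of variance $\varsigma_1^2=\varsigma^2/2$. From now on the label $y_t$ in $Z_t$ contains only the first part. The second part, $\varsigma_1\omega_t$, is treated as internal randomness of the algorithm. Lemma 1 applies with $\varsigma_1$ in place of $\varsigma$.

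Let $V(\theta,x)=\chi_0(\Psi(\theta))\nabla_\theta f(\theta,x)$, and consider
$$\theta_{t+1}=\theta_t+\eta\big(y_t+\varsigma_1\omega_t-f(\theta_t,x_t)\big)V(\theta_t,x_t)+\rho\xi_t. \tag{12}$$
This agrees with (1) until the iterates leave $\Omega$. By Lemma 1(b), it suffices to prove $\mathbb E_\pi\mathrm{TV}_\pi^2\to0$ for (12). Since $s_0^2\ge\eta$, we may generate $\theta_0$ from a random $\theta_{-m}$ by $m$ steps $\theta_{t+1}=\theta_t+\sqrt{\eta/m}\,\xi_t$. In the rest of the proof the samples follow $\mathsf Q$.

**Step 1: Localization.** Start the chain at any time from any point $\theta_*$. Let $\mathcal B$ be the ball of radius $1/L$ around $\theta_*$. If $\mathcal B$ does not meet $\{\Psi\le2\}$, then $V=0$ on $\mathcal B$. Outside a negligible event the chain is then a Gaussian walk for $m+n$ steps, and the claims below are immediate. So assume that $\mathcal B$ meets $\{\Psi\le2\}$.

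Differentiating the definition of $\Psi$ gives $\|\nabla^i\Psi\|\le(2L)^i\Psi$ in operator norm. Hence $\Psi\le2e^4$ on $\mathcal B$, and the $i$-th derivative of $\chi_0(\Psi)$ is at most $CL^i$. Expanding the polynomial $f$ around $\theta_*$ and using (2), we obtain
$$\mathsf M(x):=\sup_{\theta\in\mathcal B}\ \max_{j\le r+1}\big(\|\nabla^jf(\theta,x)\|+\|\nabla^jV(\theta,x)\|\big)\prec1. \tag{13}$$
Define a localized chain $\tilde\theta$ by two changes to (12). The gradient term is evaluated at the projection of the iterate onto $\mathcal B$, and it is set to zero when $\mathsf M(x_t)+|y_t|+|\omega_t|>L^c$. The resulting fields, and the nuclear norms of their Jacobians, are at most $\eta L^c$.

Outside a negligible event, no term is set to zero during $m+n$ steps, and the displacement is at most $(m+n)(\eta L^c+\sqrt\eta N)\le1/L$. On that event $\tilde\theta=\theta$ throughout.

Steps 2 to 4 show that $\theta_{t+1}$ hides $Z_t$ with negligible error. This holds uniformly given $\theta_{-1}$ when $t<m$, and given $\theta_{t-m}$ when $t\ge m$.

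**Step 2: The first $m$ samples.** Let $t<m$ and $\theta_*=\theta_{-1}$, so that $\theta_0\sim\mathsf N(\theta_*,\frac\eta mI)$. Fix $(Z_i,\omega_i,\xi_i)_{0\le i\le t}$. Then
$$\tilde\theta_{t+1}=\theta_0+\varphi(\theta_0)+\rho\sum_{i=0}^t\xi_i,$$
where the supremum and the Lipschitz constant of $\varphi$ are at most $\eta L^c$.

Consider the ball of radius $N\sqrt{\eta/m}$ around $\theta_*$. By the change of variables formula, the log-densities of $\theta_0+\varphi(\theta_0)$ and $\theta_0$ differ on this ball by at most $\sqrt\eta L^c\le1$. Both variables lie in the ball outside a negligible event. Hence $(Z_t,\theta_{t+1})$ is $\approx$ in law to $(Z_t,\theta_0+\rho\sum_i\xi_i)$, whose two components are independent.

**Step 3: Freezing the residual and truncating.** Let $t\ge m$ and $\theta_*=\theta_{t-m}$. Number the next steps $1,\dots,m+1$, so that the last one uses the sample $Z_t$. Define
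$$\mathsf b_i(w)=\big(y_i+\varsigma_1\omega_i-f(\theta_*,x_i)\big)V(\theta_*+w,x_i)+\mathbf 1_{\{i\le m\}}\frac\rho\eta\,\xi_i .$$
For $\lambda\in[0,\eta]$, let $w_0(\lambda)=0$ and $w_i(\lambda)=w_{i-1}(\lambda)+\lambda\,\mathsf b_i(w_{i-1}(\lambda))$.

The true iterate $\theta_{t+1}$ equals $\theta_*+w_{m+1}(\eta)+\rho\xi_{m+1}$ with each $\omega_i$ shifted by $(f(\theta_*,x_i)-f(\theta,x_i))/\varsigma_1$, where $\theta$ is the true iterate before step $i$. This shift does not depend on $\omega_i,\omega_{i+1},\dots$. By (13), it is at most $\eta L^c$ outside a negligible event. By Lemma 2 with $\kappa=\log^2d$, we may drop the shifts.

Outside a negligible event, each $\mathsf b_i$ has $C^{r+1}$ norm at most $L^c$ on $\{|w|\le1/L\}$, and all the $w_i(\lambda)$ stay in that set. In the variable $\lambda'=(m+1)L^c\lambda\le1$, the recursion consists of $m+1$ Euler steps of size $\lambda'/(m+1)$ along fields of $C^{r+1}$ norm at most $1$. Differentiate it $j$ times and apply the discrete Grönwall inequality. By induction on $j$, the derivatives in $\lambda'$ of order $j\le r+1$ are bounded by constants.

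Let $\bar w$ be the Taylor polynomial of degree $r$ of $\lambda\mapsto w_{m+1}(\lambda)$ at $0$, evaluated at $\eta$. It follows that
$$|w_{m+1}(\eta)-\bar w|\le\eta^{r+1}L^c\le\rho/\log d .$$
This remainder does not depend on $\xi_{m+1}$. A second application of Lemma 2 gives
$$\mathrm{Law}(Z_t,\theta_{t+1})\approx\mathrm{Law}\big(Z_t,\ \theta_*+\bar w+\rho\xi_{m+1}\big). \tag{14}$$

**Step 4: Lifting to matrices.** Let $\mathbb A$ be the space of Taylor polynomials of degree $r$ at the origin in the variables $(\lambda,w)\in\mathbb R^{1+N}$. Its dimension is $M\le(N+2)^r$. Let $\mathfrak n$ be the algebra of linear maps that send $\lambda^j\mathbb A$ into $\lambda^{j+1}\mathbb A$ for all $j\ge0$. Products of $r+1$ such maps vanish.

The map $(\lambda,w)\mapsto(\lambda,w+\lambda\mathsf b_i(w))$ fixes the origin, so composition with it defines an element of $I+\mathfrak n$. For $i\le m$ this element factors as $\gamma^\circ(v_i,\omega_i)\gamma'(v_i)$. Here $\gamma^\circ$ comes from the gradient term, and $\gamma'$ comes from the translation by $\lambda\frac\rho\eta\xi_i$. For $i=m+1$ the element is $\gamma^\circ(v_{m+1},\omega_{m+1})$. The vector $v_i$ collects $x_i$, the fresh signs of the null model, the noise in $y_i$, and $\xi_i$.

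The Taylor coefficients of $\mathsf b_i$ are polynomials of bounded degree in $(v_i,\omega_i)$, and so are the entries of these matrices. Each power of $\omega_i$ comes with a power of $\lambda$, so the degree in $\omega_i$ is at most $r$. Finally, $\gamma^\circ=I$ at
$$\omega^*(v)=\big(f(\theta_*,x)-y\big)/\varsigma_1\prec1 .$$
All the hypotheses of Lemma 5 hold, uniformly in $\theta_*$.

Apply the product $W_m\gamma^\circ(v_{m+1},\omega_{m+1})$ to the coordinate functions of $w$, and evaluate at $(\lambda,w)=(\eta,0)$. The result is $\bar w$. Thus $\bar w$ is a fixed linear function of this product. By Lemma 5 we may replace the product by $W_m$ on the right side of (14). The two components then become independent, so $\theta_{t+1}$ hides $Z_t$.

**Step 5: Concluding the proof.** Fix $s\ge0$ and condition on $\theta_{s-m}$. Let $s\le t<s+n$. Averaging the conclusions of Steps 2 to 4 over the intermediate iterate shows that $\theta_{t+1}$ hides $Z_t$. So does $\tilde\theta_{t+1}$, where $\tilde\theta$ is localized at $\theta_{s-m}$. By Lemma 4,
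$$\sum_{s\le t<s+n}I(Z_t;\tilde\theta_{t+1})\le CN\log d+2(m+n)\eta L^c\le CN\log d .$$
Lemma 3 gives $\sum_t\mathbb E_\pi\|e_{s,t}\|_2^2\le CN\log d/\mathcal D$, up to a negligible term. By Remark 2, Proposition 1 applies with $K=d$. We conclude that
$$\mathbb E_\pi\mathrm{TV}_\pi^2\le C\,\frac{NT\log d}{d^k}+o(1)\longrightarrow0 .\qquad∎$$

## Appendix D. Proof of Theorem 2 and Corollary 1: smooth networks

Let $\kappa\ge1$, $\delta=e^{-\kappa}$ and $m=\lceil300N\kappa^2/\tau^2\rceil$. We take $\kappa=\log^2d$ for the theorem and $\kappa=d$ for the corollary. In both cases the hypotheses give, for large $d$,
$$\eta\Lambda m\le1,\qquad m\rho^2\le s_0^2,\qquad Tm^3\delta\to0 .$$

**Step 0: The chain.** Let $\Pi$ be the projection onto $\Omega$. Define
$$g_t(\theta,Z)=\eta_t\,\mathbf 1_{\{|y|\le\log d\}}\,\nabla_\theta\,\ell\big(y,f(\cdot,x)\big)\big|_{\Pi\theta}$$
for $t\ge0$, and $g_t=0$ for $-m\le t<0$. Consider $\theta_{t+1}=\theta_t-g_t(\theta_t,Z_t)+\rho\xi_t$. Since $m\rho^2\le s_0^2$, we can choose $\theta_{-m}$ so that $\theta_0$ has the correct law. This chain agrees with (1) as long as the iterates lie in $\Omega$ and no label exceeds $\log d$ in absolute value. The second condition fails with probability $o(1)$.

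Call a vector field *admissible* if it is bounded by $\eta G$ and is $\frac1m$-Lipschitz. Every $g_t(\cdot,Z)$ is admissible, and its Jacobian has nuclear norm at most $\eta\Lambda$.

**Step 1: Hiding the last sample.** Fix $t\ge0$, and condition on $\theta_{t-m}$ and $Z_{t-m},\dots,Z_{t-1}$. We claim that any two admissible fields $g,g'$ satisfy
$$\mathrm{Law}\big(\theta_t-g(\theta_t)+\rho\xi_t\big)\approx_\delta\mathrm{Law}\big(\theta_t-g'(\theta_t)+\rho\xi_t\big). \tag{15}$$
Shift time so that $t=m$, and drop the samples from the notation. Let $\mathsf v=g'-g$, $\Delta_0=0$, and $\Delta_i=\frac im\mathsf v(\theta_{i-1})$ for $1\le i\le m$. Put $\theta_i'=\theta_i+\Delta_i$, and define
$$\rho a_i=\Delta_{i+1}-\Delta_i+g_i(\theta_i')-g_i(\theta_i)\qquad(i<m),$$
$$\rho a_m=g'(\theta_m')-g'(\theta_m)+\mathsf v(\theta_m)-\mathsf v(\theta_{m-1}).$$
Each $a_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. The sequence $\theta'$ solves the recursion with noise $\xi+a$, and
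$$\theta_m'-g'(\theta_m')+\rho(\xi_m+a_m)=\theta_m-g(\theta_m)+\rho\xi_m .$$
With probability at least $1-\delta$, all $|\xi_i|\le3\sqrt{N\kappa}$. Then $|\theta_i-\theta_{i-1}|\le4\eta G\sqrt\kappa$, and so $\rho|a_i|\le12\eta G\sqrt\kappa/m$. Therefore
$$\sum_{i=0}^m|a_i|^2\le\frac{288N\kappa}{\tau^2m}\le\frac1\kappa .$$
Lemma 2 proves (15). Taking $g=g_t(\cdot,Z_t)$ and $g'=0$, and then averaging, shows that $\theta_{t+1}$ hides $Z_t$ with error $\delta$, given $\theta_{s-m}$ for any $0\le s\le t$.

**Step 2: Condition (5).** For $t<T$, the function $u_t$ is Lipschitz. Differentiating the Gaussian kernel gives, almost everywhere,
$$\nabla u_t(\theta)=\frac1\rho\,\mathbb E_{Z\sim\mathsf P_\pi,\,\xi}\Big[\big(u_{t+1}(\theta-g_t(\theta,Z)+\rho\xi)-u_t(\theta)\big)\,(I-\nabla g_t(\theta,Z))^{\mathsf T}\xi\Big].$$
Let $\mathsf w_t(\theta)\in[0,1]$ be the variance of $U_{t+1}$ given $\theta_t=\theta$ under $\mathsf P_\pi$, so that $\mathbb E\,\mathsf w_t(\theta_t)=q_t$. Applying Cauchy–Schwarz in each direction gives $\rho^2|\nabla u_t|^2\le4\mathsf w_t$.

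Let $0\le t\le T-2$. Draw $Z'\sim\mathsf P_\pi$ independently, and put
$$\theta^\lambda=\theta_t-(1-\lambda)g_t(\theta_t,Z_t)-\lambda g_t(\theta_t,Z')+\rho\xi_t,\qquad\lambda\in[0,1].$$
Then $\theta^0=\theta_{t+1}$ and $\mathbb E(u_{t+1}(\theta^1)-U_t)^2=q_t$. Each $\theta^\lambda$ has a density, and $\mathrm{Law}(\theta^\lambda)\approx_\delta\mathrm{Law}(\theta_{t+1})$ by (15). Hence
$$q_t^0\le2q_t+8\eta^2G^2\int_0^1\mathbb E|\nabla u_{t+1}(\theta^\lambda)|^2\,d\lambda\le2q_t+\frac{CN}{\tau^2}(q_{t+1}+\delta).$$
We also have $q_t^0=q_t$ for $t<0$, and $q_{T-1}^0\le1$. Thus (5) holds with $K=Cm$. If $\varsigma>0$, it also holds with $K=d^{o(1)}$, by Remark 2.

**Step 3: Concluding the proofs.** Let $n=\lceil Km^2\rceil\le Cm^3$. By Step 1 and Lemmas 3 and 4, each window sum in Proposition 1 is at most $C(N\log m+\eta\Lambda n)/\mathcal D+Cn\delta$. Therefore
$$\mathbb E_\pi\mathrm{TV}_\pi^2\le CT\,\frac{N\log m+\eta\Lambda n}{\mathcal D}+o(1). \tag{16}$$
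Each step-size condition of Theorem 2 gives $\eta\Lambda n\le N$ for the corresponding value of $K$. Also $\log m=O(\log d)$. The theorem now follows from Lemma 1(b).

For Corollary 1, let $\mathsf Q$ make $y$ an independent uniform sign. The functions $\phi_S=y\chi_S(x)$ are orthonormal, so (4) holds with $\mathcal D=2^d$. With $K=Cm$, the derivation of (16) used nothing else about the data. Since $m$ is polynomial in $d$, the right side of (16) tends to $0$. Finally, risk at most $1-\varepsilon$ forces $\|f\|\le2$ and $\hat f(S)\ge\varepsilon/2$. Under $\mathsf Q$ this has probability at most $16\varepsilon^{-2}2^{-d}$. ∎

## Appendix E. Proof of Theorem 3: exact mini-batch gradients

Stop the method when it leaves $\Omega$. This does not affect $\mathcal E$. We use the Hellinger distance, defined by $d_H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. It is a metric that contracts under Markov kernels. Its square is jointly convex and is at most the $\chi^2$ divergence, and $d_H^2\le\mathrm{TV}\le\sqrt2\,d_H$.

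**Step 1: Whitening.** Fix $\theta\in\Omega$ and let $\Sigma=\mathbb E_x[\nabla f\nabla f^{\mathsf T}]$. We work in the range of $\Sigma$, and put
$$\psi(x)=\Sigma^{-1/2}\nabla f(\theta,x),\qquad g(Z)=\big(y-f(\theta,x)\big)\psi(x).$$
The batch gradient is a linear function of $\sum_ig(Z_i)$, and $\mathbb E[\psi\psi^{\mathsf T}]=I$. By (2), $\mathbb E_{\mathsf Q}|g|^2\le CN$. By (2) with $q=\log^2d$, both $|\psi|^2$ and $|g|^2$ are at most $N\log^{C_1}d$ outside a negligible event, under $\mathsf Q$ and under $\mathsf P_\pi$. We set $g$ to zero where it exceeds this bound, at negligible cost. We take $C=C_1+3$ in the statement of the theorem.

**Step 2: Extracting a Gaussian from the batch.** Let $\mathsf Q^\circ$ be the law under which $x$ is uniform and $y\sim\mathsf N(0,\varsigma^2/2)$ is independent of $x$. Comparing Gaussian densities gives a constant $p\in(0,\frac12]$ with $\mathsf P_\pi\ge2p\,\mathsf Q^\circ$ and $\mathsf Q\ge2p\,\mathsf Q^\circ$. Write
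$$\mathsf P_\pi=p\,\mathsf Q^\circ+(1-p)\mathsf P',\qquad\mathsf Q=p\,\mathsf Q^\circ+(1-p)\mathsf Q' .$$
Then $\mathsf Q'\ge\mathsf Q/2$ and $\mathsf P'-\mathsf Q'=\phi_\pi\mathsf Q/(1-p)$.

Condition on which samples come from $\mathsf Q^\circ$, and on their inputs. This information has the same law in both models. Without the truncation of $g$, the sum over these samples is Gaussian with covariance $\frac{\varsigma^2}2\sum\psi(x_i)\psi(x_i)^{\mathsf T}$. We keep the truncation only for the other samples.

We use the matrix Chernoff inequality [Tro12]. For independent matrices $0\preceq X_i\preceq aI$ of size at most $N$ with $\sum_i\mathbb EX_i\succeq\mu I$, it states that $\sum_iX_i\succeq\frac\mu2I$ with probability at least $1-Ne^{-\mu/8a}$. Apply it to the terms with $|\psi|^2\le N\log^{C_1}d$. Outside a negligible event, the covariance is at least $c_0bI$ for a constant $c_0>0$. On this event the batch sum has the form
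$$\mathsf C+\mathsf G+\sum_{i\le b'}g(Z_i),\qquad\mathsf G\sim\mathsf N(0,c_0bI),\qquad b'\le b,$$
with independent terms. The term $\mathsf C$ has the same law in both models, and the $Z_i$ follow $\mathsf P'$ or $\mathsf Q'$.

**Step 3: One batch.** For a law $\mathsf P$, let $\mu_{\mathsf P}$ be the law of $W=\mathsf G+g(Z)$ with $Z\sim\mathsf P$. Switch the $Z_i$ from $\mathsf P'$ to $\mathsf Q'$ one at a time. Addition is commutative, so the same $\mathsf G$ can be paired with each sample in turn. The Hellinger distance between the two batch sums is therefore at most $b\,d_H(\mu_{\mathsf P'},\mu_{\mathsf Q'})$. Moreover,
$$d_H^2(\mu_{\mathsf P'},\mu_{\mathsf Q'})\le\int\frac{(\mu_{\mathsf P'}-\mu_{\mathsf Q'})^2}{\mu_{\mathsf Q'}}\le8\int\frac{(\mu_{\mathsf P_\pi}-\mu_{\mathsf Q})^2}{\mu_{\mathsf Q}}=8\,\big\|\mathbb E_{\mathsf Q}[\phi_\pi(Z)\mid W]\big\|_2^2 .$$
Since $|g|^2\le c_0b/\log^2d$, Lemma 2 shows that $W$ hides $Z$ with negligible error. Also $I(Z;W)\le\mathbb E|g|^2/(2c_0b)\le CN/b$.

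Let $\mathsf h_\pi(\theta)$ be the squared Hellinger distance between the laws of the batch gradient at $\theta$ in the two models. By Lemma 3 and convexity, uniformly over $\theta\in\Omega$,
$$\mathbb E_\pi\mathsf h_\pi(\theta)\le CNb/\mathcal D+\text{negligible}.$$

**Step 4: Summing over rounds.** Under $\mathsf Q$ the iterates do not depend on $\pi$. Hence
$$\mathbb E_\pi\mathbb E_{\mathsf Q}\sum_{t<T}\mathsf h_\pi(\theta_t)\le CNbT/\mathcal D+o(1)\to0 .$$
Fix $\beta\in(0,1)$. Consider the hybrid process that draws batch $t$ from $\mathsf P_\pi$ if $\sum_{s\le t}\mathsf h_\pi(\theta_s)\le\beta$, and from $\mathsf Q$ otherwise.

Its squared Hellinger distance to the null process is at most $\beta$. Indeed, by backward induction, the affinity $1-d_H^2$ of the remaining rounds is at least one minus the remaining budget, because $(1-a)(1-a')\ge1-a-a'$. The two processes are thus within $\sqrt{2\beta}$ in total variation. The hybrid agrees with the true process unless the budget is exceeded. Therefore
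$$\mathrm{TV}_\pi\le2\sqrt{2\beta}+\frac1\beta\,\mathbb E_{\mathsf Q}\sum_{t<T}\mathsf h_\pi(\theta_t).$$
Average over $\pi$, let $d\to\infty$, and then let $\beta\to0$. Lemma 1(b) completes the proof. ∎
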